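# Optimal Risk-Set Subsampling for the Cox Partial Likelihood with a Fixed Number of Controls per Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-dependent coefficients turn a large cohort into a dataset with a row for every subject in every risk set. When events are rare, it is natural to keep each failure and only $d$ controls from its risk set. Randomly drawn controls retain a fraction $d/(d+1)$ of the information under the null. This work studies the best choice among all risk-set sampling designs analyzed by the sampled partial likelihood.

For $n$ independent subjects at risk, and any covariate law with finite fourth moments among the failures, we bound the attainable information from both sides by one population problem. In that problem the density of any $j$ controls, given the case, is capped at $K^j$. The upper bound uses $K=n$, and the lower bound is accurate when $K$ is small relative to $n$ and exceeds most relative risks. With $r\to\infty$ covariates that are independent and identically distributed among the failures, and $\log n$ proportional to $r$, the optimal efficiency converges to the value of an entropy-constrained transport problem. For Gaussian covariates with covariance $\Sigma$ the limit $e$ solves
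$$(d+1)(1-e)\{(d+1)e/d\}^{d}=\exp(-2d\alpha),\qquad \alpha=\lim\frac{\log n-\beta^T\Sigma\beta/2}{r}>0 ,$$
so the loss is exponentially small in $d$. In this Gaussian setting, a design whose cost is linear in $n$ is optimal for $d=1$ and also has exponentially small loss. The designs depend on the true parameter and the covariate law. Asymptotic normality is established, under growth conditions, for the designs that approach the optimum.

**keywords:** Counter-matching; Loewner ordering; Nested case-control; Optimal sampling; Optimal transport; Rare events; Survival analysis.

## 1 Introduction

A biobank cohort typically records a few thousand failures among hundreds of thousands of subjects. Keret and Gorfine (2020) proposed fitting the Cox (1972) model to all the failures and a weighted sample of the censored observations. They derived the best probabilities for drawing that sample independently. In their main application, a time-dependent coefficient splits about 500,000 subjects into 33 million rows, and it is the rows that are sampled. Once follow-up is split at every failure time, each row belongs to one risk set, and a subsample is a list of controls for each failure.

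They end by asking how the loss of efficiency depends on the subsample size. Behind this lies a more basic question: how small can the loss be made by *any* choice of $d$ controls per failure?

The controls need not be drawn independently of each other, or of the case. Borgan, Goldstein and Langholz (1995) showed that every risk-set sampling design with known selection probabilities has an exact partial likelihood. We optimize over this whole class. A matched set is informative when its weighted covariate mean lies close to the mean of the risk set. The supply of such sets is limited, since $n$ subjects offer at most $n^j$ choices of $j$ controls. We show that this count is essentially the only obstacle, and we compute the resulting efficiency.

### 1.1 Related Work

Agassi, Keret and Gorfine (2024) quantify the loss of the Keret–Gorfine design, and Zhang et al. (2024) optimize independent sampling from all subjects. Other methods gain efficiency by reusing controls across risk sets (Samuelsen, 1997; Chen, 2004), by balancing a subcohort (Choi and Kang, 2023), or by adding full-data moments (Su and Wang, 2025). Those estimators are not sampled partial likelihood estimators, and our upper bounds do not apply to them.

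Within the class studied here, Goldstein and Langholz (1992) give the asymptotic theory of random controls, including the null efficiency $d/(d+1)$. Counter-matching (Langholz and Borgan, 1995) improves on it by drawing controls from other exposure strata. We know of no earlier determination of the optimum over all designs for a general covariate law. A design can also be viewed as an unbiased sparsification of the failure probabilities. Barnes et al. (2024) and Z. Wang and M. Li (2026) study such sparsifications for a given vector, whereas we exploit the randomness of the cohort.

Several ideas come from other fields.

- Transport with a density cap is studied by Korman and McCann (2015). Transport with an information constraint is studied by Bai, Wu and Özgür (2023), and the Gaussian calculation for $d=1$ is the one familiar from that work.
- The achievability proofs are soft-covering and importance-sampling arguments (Wyner, 1975; Cuff, 2013; Chatterjee and Diaconis, 2018).
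- A constraint on every sub-configuration also governs the covering of a random graph by copies of a fixed graph (Ruciński, 1992).
- The geometric coefficients of Section 2.4 are those of successive encoding in sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014).
- A comparison between dimension and the logarithm of the number of candidates also arises in rerandomization (Y. Wang and X. Li, 2022).

### 1.2 Main Contributions

All results concern the sampled partial likelihood, and optimality is local, that is, at the true parameter.

- Theorem 1 reduces the design problem, for independent subjects, to a population problem. It is nonasymptotic, holds in the Loewner order, and its error term does not depend on the dimension.
- Theorem 2 gives the exact limiting efficiency for fixed $d$, when the covariates of the failures are asymptotically independent and identically distributed (iid) and their number is proportional to $\log n$. Theorem 3 solves the Gaussian case. Under the null, the classical loss $1/(d+1)$ is multiplied by roughly $n^{-2d/r}$.
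- Theorem 4 gives a design of linear cost for Gaussian covariates. Theorem 5 proves asymptotic normality for the designs of Theorem 1, allowing a slowly growing number of covariates.

### 1.3 Paper Outline

Section 2 contains the results and their proofs. Section 3 treats delayed entry, time dependence, and covariates that are measured only after sampling. Section 4 evaluates the formulas, and Section 5 lists what remains open.

## 2 Methodology

### 2.1 Notation and Model Formulation

Subject $i$ has hazard $\lambda_0(t)\exp\{\beta^TX_i(t)\}$, where $X_i(t)\in\mathbb R^r$ and $\beta$ is the true parameter. Until Section 2.5 we consider one risk set, whose covariates $X_1,\dots,X_n$ are independent with law $G$. Put
$$\ell(x)=\frac{\exp(\beta^Tx)}{\int\exp(\beta^Ty)\,G(dy)},\qquad F(dx)=\ell(x)G(dx).$$
Thus $F$ is the covariate law of the failures. We assume that it has finite fourth moments, with mean $\mu$ and covariance $\Sigma$. Let $\kappa\ge1$ satisfy
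$$E_F\{v^T(X-\mu)\}^4\le\kappa\,(v^T\Sigma v)^2\quad\text{for all }v .$$

When a failure occurs, the case $I$ equals $i$ with probability proportional to $\ell(X_i)$. Let $s=d+1\le n$. A *design* assigns to each $i$ a distribution $q(\omega\mid i)$ on finitely many outcomes $\omega$. An outcome names a set $S(\omega)$ of at most $s$ subjects that contains the case, and it may carry labels. The design may depend on all the covariates and on the past. The failure contributes the factor
$$\frac{\exp(b^TX_I)\,q(\omega\mid I)}{\sum_{j\in S(\omega)}\exp(b^TX_j)\,q(\omega\mid j)} \tag{1}$$
to the partial likelihood of $b$. This is the conditional probability of the case given $\omega$. It can be fitted as a stratified Cox model with offsets $\log q$.

For masses $m_a\ge0$ and real numbers $f_a$, write
$$Q(m,f)=\min_z\sum_am_a(f_a-z)^2 .$$
Define the random matrix $\mathcal J$ by
$$v^T\mathcal Jv=\sum_\omega Q\{m(\omega),f\},\qquad m_i(\omega)=n^{-1}\ell(X_i)q(\omega\mid i),\quad f_i=v^TX_i. \tag{2}$$
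It is the Fisher information of (1) given the risk set, multiplied by $n^{-1}\sum_i\ell(X_i)$. That multiplier is proportional to the rate at which the risk set produces failures, so $E\mathcal J$ is the mean information per failure. Keeping the whole risk set gives a matrix $\mathcal V$, and $E\mathcal J\preceq E\mathcal V\preceq\Sigma$ in the Loewner order.

### 2.2 Reduction to a Population Problem

A *kernel* is a probability density $\pi(y_1,\dots,y_d\mid x)$ with respect to $G^d$ that is symmetric in the $y$'s. It has *capacity* $K$ if, for $j=1,\dots,d$, the marginal density of $j$ of the $y$'s is at most $K^j$ almost everywhere.

Draw a case $x\sim F$ and controls from $\pi(\cdot\mid x)$. List all $s$ vectors in random order as $x_0,\dots,x_d$. Given this list, the case occupies position $a$ with probability
$$w_a\propto\ell(x_a)\pi(x_{-a}\mid x_a).$$
Let $J(\pi)$ be the expected conditional covariance of the case's covariates given the list. Then
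$$J(\pi)=\Sigma-\mathrm{Cov}\Big(\sum_aw_ax_a\Big), \tag{3}$$
and
$$v^TJ(\pi)v=\frac1s\int Q\big[\{\ell(x_a)\pi(x_{-a}\mid x_a)\}_a,\{v^Tx_a\}_a\big]\,dG^s. \tag{4}$$

The design *generated by* $\pi$ selects, for case $i$, a set $R$ of $d$ other subjects with probability proportional to $\pi(X_R\mid X_i)$. If all these values vanish, it selects $R$ uniformly.

**Theorem 1.**

*(a) For every design there is a kernel $\pi$ of capacity $n$ such that $E\mathcal J\preceq J(\pi)$.*

*(b) Let $\pi$ have capacity $K$, and put*
$$\varepsilon=\{(1+sK/n)^s-1\}^{1/2},\qquad\theta=F(\ell>K).$$
*The design generated by $\pi$ satisfies, for every $v$,*
$$E\big|v^T\{\mathcal J-J(\pi)\}v\big|\le10\{\kappa(\varepsilon+\theta)\}^{1/2}\,v^T\Sigma v .$$

For fixed $d$ and bounded $\kappa$, the error in (b) vanishes when $K/n\to0$ and $\theta\to0$. The proof uses two lemmas. Let $f^B$ denote $f$ truncated to $[-B,B]$.

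**Lemma 1.** *The function $Q$ is nondecreasing, homogeneous and superadditive in $m$. Moreover,*
$$|Q(m,f^B)-Q(m',f^B)|\le4B^2\sum_a|m_a-m'_a|,$$
$$0\le Q(m,f)-Q(m,f^B)\le B^{-2}\sum_am_af_a^4 .$$

*Proof of Lemma 1.* The first claims hold because $Q$ is a minimum of nonnegative linear functions of $m$. For $f^B$ the minimizer can be taken in $[-B,B]$, which gives the first inequality. Truncation is a contraction, so $Q(m,f^B)\le Q(m,f)$. Finally, for $|z|\le B<|f_a|$,
$$(f_a-z)^2-(f_a^B-z)^2\le(|f_a|-B)(|f_a|+3B)\le f_a^4/B^2 .\qquad\square$$

**Lemma 2.** *Let $\varphi\ge0$ be a symmetric function of $k$ iid variables. Suppose that $E\varphi\le1$, and that its conditional expectation given any $j\ge1$ arguments is at most $A_0K^j$. Then its U-statistic on $n$ observations has variance at most $A_0\{(1+kK/n)^k-1\}$.*

*Proof of Lemma 2.* Two terms that share $j\ge1$ indices have covariance at most $A_0K^jE\varphi$. Two random $k$-sets share $j$ indices with probability at most $\binom kj(k/n)^j$. Sum over $j$. $\square$

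*Proof of Theorem 1(a).* Let $\mathcal H$ consist of the covariates and everything else on which the design depends. Give $(\mathcal H,I,\omega)$ the density $n^{-1}\ell(X_I)q(\omega\mid I)$ relative to the law of $\mathcal H$ and counting measure. Under this law $X_I\sim F$, the other covariates are independent draws from $G$, and (2) gives
$$v^T(E\mathcal J)v=E\,\mathrm{Var}(v^TX_I\mid\mathcal H,\omega).$$

Enlarge $S(\omega)$ to $s$ members uniformly at random, and list the members in random order. Given $(\mathcal H,\omega)$, this extra randomization is independent of $I$, so it leaves the conditional variance unchanged.

The first $j$ controls in the list form one of at most $n^j$ ordered tuples of subjects other than $I$. Given $I$ and $X_I$, the covariates of each fixed tuple have law $G^j$. By the union bound, the first $j$ controls fall in a Borel set $\mathcal B$ with conditional probability at most $n^jG^j(\mathcal B)$. Hence the law of the controls given $X_I$ is a kernel $\pi$ of capacity $n$.

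The list of covariates is a function of $\mathcal H$, $\omega$ and the extra randomization. Conditioning on less can only increase an expected conditional variance. Therefore $v^T(E\mathcal J)v\le v^TJ(\pi)v$. $\square$

*Proof of Theorem 1(b).* If $v^T\Sigma v=0$, both sides vanish. Otherwise scale so that $v^T\Sigma v=1$, and take $f_i=v^T(X_i-\mu)$. The left side is at most 2, so we may assume $\varepsilon+\theta\le1$.

Let $\delta_i$ be the average of $\pi(X_R\mid X_i)$ over the $\binom{n-1}{d}$ possible sets $R$. Given $X_i$, it has mean one. Its variance is at most $\varepsilon^2$, by Lemma 2 and $d/(n-1)\le s/n$. For $|S|=s$ and $i\in S$ define the unnormalized masses
$$m_i^\circ(S)=\frac{\ell(X_i)\,\pi(X_{S\setminus i}\mid X_i)}{n\binom{n-1}{d}} .$$
Then $\sum_{S\ni i}|m_i(S)-m_i^\circ(S)|=n^{-1}\ell(X_i)|\delta_i-1|$, and so
$$E\sum_S\sum_{i\in S}|m_i(S)-m_i^\circ(S)|\le\varepsilon. \tag{5}$$

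Let $m_i'=m_i^\circ1\{\ell(X_i)\le K\}$ and $T=\sum_SQ\{m'(S),f^B\}$. By Lemma 1 and (5),
$$E|v^T\mathcal Jv-T|\le\kappa/B^2+4B^2\varepsilon+4B^2\theta .$$
Since $n\binom{n-1}{d}=s\binom ns$, equation (4) gives $E\sum_SQ\{m^\circ(S),f\}=v^TJ(\pi)v$. Lemma 1 then yields
$$|ET-v^TJ(\pi)v|\le\kappa/B^2+4B^2\theta .$$

The variable $T$ is a U-statistic of order $s$. Its summand has mean at most one and is bounded by
$$B^2s^{-1}\sum_a\ell(x_a)1\{\ell(x_a)\le K\}\,\pi(x_{-a}\mid x_a).$$
Condition on $j$ arguments. If $x_a$ is among them, the $a$th term of the sum has conditional mean at most $K\cdot K^{j-1}$. If it is not, the conditional mean is at most $K^j$. Lemma 2 gives $E|T-ET|\le B\varepsilon$.

For $B\ge1$ the three errors add up to at most $2\kappa/B^2+8B^2(\varepsilon+\theta)$. Take $B^4=\kappa/(\varepsilon+\theta)$. $\square$

### 2.3 Optimal Efficiency

Now let $r\to\infty$ with $d$ fixed. The assumptions below are required to hold after some invertible affine change of the covariates.

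**A.1** There is a fixed law $F_0$ on $\mathbb R$, with mean 0, variance 1 and finite fourth moment, such that $dF\le c\,dF_0^r$ with $c=c_r\to1$.

**A.2** For $X\sim F$, $r^{-1}\log\ell(X)\to\gamma$ in probability, where $\gamma$ is finite.

**A.3** $r^{-1}\log n\to\alpha+\gamma$, where $0\le\alpha<\infty$.

Thus $\exp(\alpha r)$ is the effective size of the risk set. A.1 and A.2 hold at $\beta=0$ when the covariates of the subjects at risk have iid coordinates with finite fourth moment.

They also hold in the following *Gaussian example*. The covariates are time-fixed with law $N(\mu_0,\Sigma_0)$, entry and censoring are independent of them, and $\beta^T\Sigma_0\beta/r\to2\gamma$. Events are rare, in the sense that $\Lambda_0\exp(\beta^TX)\to0$ in probability for $X\sim N(\mu_0+\Sigma_0\beta,\Sigma_0)$, where $\Lambda_0$ is the cumulative baseline hazard at the end of follow-up. At every time, $F$ is then this last normal law, reweighted by a survival probability that is at most one and tends to one. Under that normal law, $\log\ell(X)$ is normal with variance $\beta^T\Sigma_0\beta$ and mean $\beta^T\Sigma_0\beta/2+o(1)$.

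Under $F_0^r$, every unit linear form has fourth moment at most $\kappa_0=\max\{3,\int z^4dF_0\}$. The measure $F_0^r-F/c$ is nonnegative and has vanishing mass. By the Cauchy–Schwarz inequality, A.1 therefore implies that $\mu\to0$, that $\Sigma$ tends to the identity in operator norm, and that $\kappa$ can be taken bounded.

For a law $P$ of $(Z_0,\dots,Z_d)$ and $A\subseteq\{0,\dots,d\}$, let $P_A$ be the marginal law of $Z_A$. Write KL for the Kullback–Leibler divergence. Define
$$D_d(\alpha)=\inf E_P\Big(\sum_{a=0}^dw_aZ_a\Big)^2,\qquad e_d(\alpha)=1-D_d(\alpha). \tag{6}$$
The infimum is over probability vectors $w$ and laws $P$ such that
$$\mathrm{KL}(P_A\,\|\,F_0^A)\le(|A|-1)\alpha\quad\text{for every nonempty }A. \tag{7}$$
For $|A|=1$, this says that each $Z_a$ has law $F_0$.

**Theorem 2.** *Assume A.1–A.3.*

*(a) Every sequence of designs satisfies*
$$\limsup r^{-1}\mathrm{tr}(\Sigma^{-1}E\mathcal J)\le e_d(\alpha).$$

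*(b) Let $\alpha>0$ and $\eta_0>0$. There are kernels $\pi$, of capacity $K$ with $K/n$ exponentially small in $r$, such that for large $r$*
$$J(\pi)\succeq\{e_d(\alpha)-\eta_0\}\Sigma .$$
*The same bound holds for $E\mathcal J$ under the designs that they generate.*

For $\alpha>0$, the optimal smallest eigenvalue and the optimal mean eigenvalue of $\Sigma^{-1}E\mathcal J$ thus have the same limit. So does every criterion between them, including the standardized A- and D-criteria.

Independent $Z_a$'s with equal weights show that $D_d(\alpha)\le1/(d+1)$, with equality at $\alpha=0$. Since $d$ is arbitrary, (b) also gives $E\mathcal V\succeq\{1-o(1)\}\Sigma$. Hence $e_d(\alpha)$ is the efficiency relative to the full risk set.

**Lemma 3.** *Let $D_d(\alpha,\eta)$ be the infimum in (6) when $\eta$ is added to the right side of (7). Then $D_d(\alpha,\eta)\to D_d(\alpha)$ as $\eta\downarrow0$. If $\alpha>0$, requiring strict inequality in (7) for $|A|\ge2$ does not change $D_d(\alpha)$.*

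*Proof of Lemma 3.* KL is convex and weakly lower semicontinuous, and its sublevel sets are weakly compact (Dupuis and Ellis, 1997, Lemma 1.4.3). Near-minimizers $(w,P)$ as $\eta\downarrow0$ therefore have a limit point that satisfies (7). The cost is lower semicontinuous, because its integrand is continuous and nonnegative. This proves the first claim. For the second, mix $P$ with a small proportion of $F_0^s$. $\square$

*Proof of Theorem 2(a).* By Theorem 1(a) and (3), it suffices to show that kernels of capacity $n$ satisfy
$$\liminf r^{-1}E\Big\|\sum_aw_ax_a\Big\|^2\ge D_d(\alpha). \tag{8}$$
Here the weights are random. For $a\in A$ and every Borel set $\mathcal B$, the capacity bound gives
$$E\big[w_a1\{x_A\in\mathcal B\}\big]\le s^{-1}n^{|A|-1}\int_{\mathcal B}\ell(x_a)\,dG^A, \tag{9}$$
with equality when $A=\{a\}$.

Fix $\eta>0$ and an integer $L>s$, and put $\tilde w_a=\lfloor Lw_a\rfloor/L$. Call position $a$ *active* if $\tilde w_a>0$. Call the list *regular* if $\ell(x_a)\ge\exp\{(\gamma-\eta)r\}$ at every active position. By (9) and A.2, the list is irregular with probability at most
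$$L\,F\big[\ell<\exp\{(\gamma-\eta)r\}\big]\to0 .$$
Partition the regular lists into cells according to the value of $\tilde w$. There are at most $(L+1)^s$ cells, so those of probability below $1/r$ have vanishing total probability.

Fix any other cell $\mathcal C$, and let $A$ be a nonempty set of active positions. On $\mathcal C$ we have $w_a\ge1/L$ for $a\in A$. Substitute $dG=dF/\ell$ in (9) and use A.1 and A.3. For large $r$, the conditional density of $x_A$ given $\mathcal C$, relative to $(F_0^r)^A$, is then at most
$$2Lr\exp\{(|A|-1)(\alpha+2\eta)r\}.$$
The logarithm of this bound is a bound on the corresponding KL divergence.

Condition on $\mathcal C$, and replace the inactive vectors by independent draws from $F_0^r$. Let $\bar P$ be the law of $(x_{0k},\dots,x_{dk})$ for a uniformly chosen coordinate $k$. Divergence from a product measure is superadditive over coordinates, and it is convex. Hence, for all nonempty $A$ and large $r$,
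$$\mathrm{KL}(\bar P_A\,\|\,F_0^A)\le(|A|-1)\alpha+2s\eta .$$
Since $\sum_a\tilde w_a\ge1-s/L$, it follows that
$$r^{-1}E\Big(\Big\|\sum_a\tilde w_ax_a\Big\|^2\,\Big|\,\mathcal C\Big)\ge(1-s/L)^2D_d(\alpha,2s\eta).$$

The rounding error is controlled by the Cauchy–Schwarz inequality:
$$E\Big\|\sum_a(w_a-\tilde w_a)x_a\Big\|^2\le\frac sL\,E\sum_aw_a\|x_a\|^2=\frac sL\,E_F\|X\|^2\le\frac{scr}{L}.$$
Average over the cells and apply Minkowski's inequality. Letting $r\to\infty$, then $\eta\downarrow0$, and then $L\to\infty$ proves (8), by Lemma 3. $\square$

*Proof of Theorem 2(b).* By Lemma 3, choose $w$, $P$ and $\eta\in(0,\alpha/3)$ such that $P$ has marginals $F_0$, its cost $D$ is at most $D_d(\alpha)+\eta_0/2$, and
$$\mathrm{KL}(P_A\,\|\,F_0^A)\le(|A|-1)(\alpha-3\eta)\quad\text{for all nonempty }A .$$
Let $P^r$ be the law of $s$ vectors whose $r$ coordinate tuples are independent with law $P$. Let $H_A$ be the density of $x_A$ under $P^r$, relative to $(F_0^r)^A$, and write $H$ when $A$ is the full set.

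Let $\mathcal T$ be the event that, for all $A$ with $|A|\ge2$ and all $a$,
$$H_A\le\exp\{(|A|-1)(\alpha-2\eta)r\},\qquad\ell(x_a)\le\exp\{(\gamma+\eta)r\}.$$
The law of large numbers, with A.1 and A.2, gives $P^r(\mathcal T)\to1$. Define
$$\Gamma(dx)=c^{-s}H(x)1_{\mathcal T}(x)\prod_aF(dx_a).$$
Then $\Gamma\le P^r$. Its mass $|\Gamma|$ is at least $P^r(\mathcal T)-s(1-1/c)$, which tends to one.

For each position $a$, put
$$k_a(x_{-a}\mid x_a)=c^{-s}H(x)1_{\mathcal T}(x)\prod_{b\ne a}\ell(x_b).$$
By A.1 this is a subprobability density with respect to $G^d$. Its marginal on $A\setminus\{a\}$ is at most $H_A\prod_{b\in A\setminus\{a\}}\ell(x_b)$, and it vanishes unless the restrictions on $x_A$ in $\mathcal T$ hold. Every $j$-fold marginal is therefore at most $\exp\{j(\alpha+\gamma-\eta)r\}$.

Symmetrize $\sum_aw_ak_a$ in the controls, and give the missing mass to independent draws from $G$. The result is a kernel $\pi$ of capacity
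$$K=\exp\{(\alpha+\gamma-\eta)r\}+1 .$$
Thus $K/n$ is exponentially small and $F(\ell>K)\to0$.

Let $\|v\|=1$ and $f_a=v^Tx_a$. In (4), discard the added mass and apply superadditivity to the $s!$ assignments of positions. This gives $v^TJ(\pi)v\ge\int Q(w,f)\,d\Gamma$. We have $\int Q(w,f)\,dP^r=1-D$ and $Q(w,f)\le\sum_aw_af_a^2$. By the Cauchy–Schwarz inequality,
$$\int Q(w,f)\,d\Gamma\ge1-D-\{\kappa_0(1-|\Gamma|)\}^{1/2}. \tag{10}$$
This is uniform in $v$, and Theorem 1(b) transfers it to $E\mathcal J$. $\square$

**Theorem 3.** *If $F_0=N(0,1)$, then $e_d(\alpha)$ is the unique root in $[d/(d+1),1)$ of*
$$(d+1)(1-e)\Big\{\frac{(d+1)e}{d}\Big\}^d=\exp(-2d\alpha). \tag{11}$$
*In particular,*
$$\frac{\exp(-2d\alpha-1)}{d+1}\le1-e_d(\alpha)\le\frac{\exp(-2d\alpha)}{d+1}. \tag{12}$$

*Proof of Theorem 3.* Let $P$ satisfy (7), with correlation matrix $C$. The normal law maximizes entropy for a given covariance, so
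$$-\tfrac12\log\det C\le\mathrm{KL}(P\,\|\,F_0^s)\le d\alpha .$$
Let $\lambda\le1$ be the smallest eigenvalue of $C$. Since $\mathrm{tr}\,C=s$, the arithmetic-geometric mean inequality gives
$$\det C\le\lambda\{(s-\lambda)/d\}^d .$$
The right side increases from 0 to 1 on $[0,1]$. Let $\lambda_\alpha$ be the point where it equals $\exp(-2d\alpha)$. Then $\lambda\ge\lambda_\alpha$, and
$$w^TCw\ge\lambda_\alpha\|w\|^2\ge\lambda_\alpha/s .$$

For equality, take equal weights and the normal law with all correlations equal to $-u$, where $u=(1-\lambda_\alpha)/d$. For $|A|=j+1$, twice its divergence is
$$-\log(1-ju)-j\log(1+u).$$
This is convex in $j$, vanishes at $j=0$, and equals $2d\alpha$ at $j=d$. It is therefore at most $2j\alpha$, so (7) holds.

Substituting $\lambda_\alpha=s(1-e)$ gives (11). The bounds (12) follow from $1\le(se/d)^d\le\exp(1)$. $\square$

### 2.4 Sequential Procedure

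The design of Theorem 2 examines about $n^d$ sets per failure. For Gaussian covariates, the controls can instead be drawn one at a time.

Fix a probability vector $w$ and a nonsingular $s\times s$ correlation matrix $C$, and let $P=N(0,C)$. The outcome is an ordered list of $s$ subjects.

**Step 1:** Place the case in position $a$ with probability $w_a$.

**Step 2:** Fill the other positions in increasing order. At the $l$th draw, select an unused subject $j$ with probability proportional to $\exp(\beta^TX_j)\,h_l(X_j)$. Here $h_l$ is the conditional density under $P^r$ of the new position given the filled ones, relative to the standard normal density on $\mathbb R^r$.

**Step 3:** For each member of the list, compute the probability of this list had that member been the case. Use these probabilities in (1).

With the covariates in the coordinates of A.1, each draw costs $O(nr)$ operations. All three steps cost $O(d^2nr)$.

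**Theorem 4.** *Assume A.1–A.3 with $F_0=N(0,1)$ and $\alpha>0$. Suppose that, for every $a$, each conditional variance of $N(0,C)$ used in Step 2 exceeds $\exp(-2\alpha)$. Then*
$$E\mathcal J\succeq\{1-w^TCw-o(1)\}\Sigma .$$
*The loss $w^TCw$ can be made smaller than any number exceeding $\min\{\lambda'/s,\ \varrho_\alpha^d\}$, where $\lambda'\in(0,1)$ and $\varrho_\alpha$ are defined by*
$$\frac1{\lambda'}+\frac{d^2}{s-\lambda'}=s\exp(2\alpha),\qquad\varrho_\alpha=\frac{2}{1+\{4\exp(2\alpha)-3\}^{1/2}} .$$

For $d=1$ we have $\lambda'=\lambda_\alpha$, so the procedure approaches the optimum. For every $d$ its loss can be made smaller than $1/(d+1)$. As $\alpha\to0$, $\log(1/\varrho_\alpha)=2\alpha-O(\alpha^2)$, which is close to the optimal exponent in (12).

*Proof of Theorem 4.* Put $k_l=\ell h_l/c$. Let $\delta_l$ be the average of $k_l$ over the $n-l$ unused subjects. The masses in (2) are
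$$m_a(\omega)=n^{-1}\ell(X_{i_a})\,w_a\prod_{l=1}^d\frac{k_l}{(n-l)\delta_l}.$$
Let $m^\circ$ be the same expression with every $\delta_l$ replaced by one. Since $\prod_lh_l=H$,
$$E\sum_\omega Q(m^\circ,f)=c\int Q(w,f)\,d\Gamma,$$
where $\Gamma$ is now defined without the factor $1_{\mathcal T}$. By (10), this is at least $1-w^TCw-o(1)$, uniformly over unit $v$.

By Lemma 1, with $B\to\infty$ slowly, it remains to prove that
$$E\sum_\omega\sum_a|m_a(\omega)-m_a^\circ(\omega)|\to0 .$$
Telescope the product, using unnormalized factors before draw $l$ and normalized factors after it. The later factors sum to one. The earlier factors give the filled positions a measure that is at most $c$ times their law under $P^r$. The unused subjects are independent of the filled positions. It therefore suffices to show that $E|\delta_l-1|\to0$ when the filled positions follow $P^r$.

Given those positions, truncating $k_l$ at a level $K$ gives
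$$E|\delta_l-1|\le\Big(1-\int k_l\,dG\Big)+\Big(\frac{K}{n-d}\Big)^{1/2}+2\int k_l1\{k_l>K\}\,dG .$$
The first term has mean $1-1/c$. The mean of the last term is at most $2P^r(k_l>K)$. If $\sigma_l^2$ is the conditional variance used at draw $l$, then under $P^r$
$$r^{-1}\log k_l\to\gamma-\tfrac12\log\sigma_l^2<\alpha+\gamma$$
in probability. Taking $K=n\exp(-\eta r)$ with $\eta$ small makes all three terms vanish.

For the first choice of $(w,C)$, take equal weights and common correlation $-(1-\lambda)/d$. The loss is $\lambda/s$. The smallest conditional variance is the last one, and its reciprocal is $s^{-1}\{1/\lambda+d^2/(s-\lambda)\}$. This decreases on $(0,1]$, so any $\lambda\in(\lambda',1)$ is allowed.

For the second choice, take independent standard normal variables $Z_1,\dots,Z_d,Z_*$ and $\varrho\in(0,1)$. Put
$$b_k^2=\varrho^{k-1}(1-\varrho),\qquad Z_0=-\sum_{k=1}^db_kZ_k+\varrho^{d/2}Z_*,\qquad w\propto(1,b_1,\dots,b_d),$$
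with $b_k>0$. The loss is $\varrho^d/(1+\sum_kb_k)^2\le\varrho^d$.

If the case is in position 0, all the conditional variances equal $\varrho$. If it is in position $k\ge1$, they are $1-b_k^2$ for position 0, $\varrho$ for positions $j>k$, and
$$\frac{\varrho^j-b_k^2}{\varrho^{j-1}-b_k^2}\ge\frac{\varrho^2}{1-\varrho+\varrho^2}\qquad\text{for positions }1\le j<k .$$
The right side is at most $\varrho$, so it bounds all the conditional variances from below. It exceeds $\exp(-2\alpha)$ whenever $\varrho>\varrho_\alpha$. $\square$

**Pilot estimates.** The factor (1) remains an exact conditional probability when the design uses estimates from independent or past data. There is also a two-step design that does not require $G$. Given a pilot $\bar\beta$, maximize a monotone, degree-one homogeneous criterion of the conditional information over all designs on the observed risk set. Let
$$\Delta=\max_{i,j}|(\bar\beta-\beta)^T(X_i-X_j)|.$$
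Replacing $\bar\beta$ by $\beta$ changes each failure probability by a factor between $\exp(-\Delta)$ and $\exp(\Delta)$. By Lemma 1, the same holds for the information of every design. The two-step design therefore attains at least $\exp(-2\Delta)$ times the optimal value at $\beta$.

### 2.5 Asymptotic Normality and Variance Estimation

Consider a cohort of $N$ iid subjects, with predictable covariates and at-risk indicators and with independent censoring. Let $y(t)$ be the probability of being at risk and $n(t)$ the number at risk. Let $G_t$ be the covariate law given being at risk, and put $g(t)=\int\exp(\beta^Tx)\,G_t(dx)$. Given the identities of those at risk, their covariates are iid $G_t$, so Section 2.1 applies at each $t$.

Let $n_e$ be the *expected* number of failures, and define the probability measure
$$\nu(dt)=Ny(t)g(t)\lambda_0(t)\,dt/n_e .$$
The score $U$ of the product of the factors (1) is a martingale (Borgan, Goldstein and Langholz, 1995). Its predictable variation $W$ satisfies
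$$\frac{W}{n_e}=\int\frac{n(t)}{Ny(t)}\,\mathcal J(t)\,\nu(dt). \tag{13}$$
The Fisher information is $EW$, so bounds on $E\mathcal J$ integrate to bounds for the whole cohort.

Now use the designs generated by deterministic kernels $\pi_t$ of capacity $K$, measurable in $t$, with $d$ fixed. Risk sets with fewer than $s$ members are kept whole. Put $\Omega=\int J(\pi_t)\,\nu(dt)$, and let $\tilde\beta$ maximize the sampled partial likelihood.

**A.4** Uniformly in $t$ and $N$, $y(t)$ and the eigenvalues of $\Omega$ are bounded away from zero, and $\|\Sigma_t\|$ and $\kappa_t$ are bounded.

**A.5** $\zeta=(K/N)^{1/2}+\sup_tF_t(\ell_t>K)$ satisfies $r^5\zeta\to0$.

**A.6** With probability tending to one, the covariates in every risk set have diameter at most $M$, where $M\ge\sqrt r$ is deterministic and $rM^4/n_e\to0$.

**Theorem 5.** *Under A.4–A.6, for any deterministic nonzero vectors $v$,*
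$$\frac{\sqrt{n_e}\,v^T(\tilde\beta-\beta)}{(v^T\Omega^{-1}v)^{1/2}}\xrightarrow{D}N(0,1).$$
*The observed information at $\tilde\beta$, divided by $n_e$, differs from $\Omega$ by $o_P(1)$ in operator norm.*

*Proof of Theorem 5.* The event $n(t)<Ny(t)/2$ has exponentially small probability, and $E\{\|\mathcal J(t)\|\mid n(t)\}=O(r)$. Off that event, apply Theorem 1(b) to each matrix entry by polarization. Equation (13) then gives
$$E\|W/n_e-\Omega\|=O(r^2\zeta^{1/2}+rN^{-1/2}).$$

Omit all failure times at which the diameter exceeds $M$. This is a predictable restriction, and it changes nothing with probability tending to one. Let $\mathcal I(b)$ be the observed information. The compensator of $\mathcal I(\beta)$ is $W$, and its jumps have Frobenius norm at most $M^2$. Hence
$$\|\mathcal I(\beta)-W\|=O_P(M^2n_e^{1/2}),\qquad\|U\|=O_P\{(rn_e)^{1/2}\}.$$

Moving from $\beta$ to $b$ changes each conditional probability by a factor within $\exp(\pm M\|b-\beta\|)$. By Lemma 1,
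$$\exp(-M\|b-\beta\|)\,\mathcal I(\beta)\preceq\mathcal I(b)\preceq\exp(M\|b-\beta\|)\,\mathcal I(\beta).$$
Since $M(r/n_e)^{1/2}\to0$, concavity gives $\|\tilde\beta-\beta\|=O_P\{(r/n_e)^{1/2}\}$. Uniformly on the segment from $\beta$ to $\tilde\beta$,
$$\|\mathcal I(b)/n_e-\Omega\|=O_P\{r^2\zeta^{1/2}+rN^{-1/2}+M^2n_e^{-1/2}+M(r/n_e)^{1/2}\}=o_P(r^{-1/2}),$$
by A.5, A.6 and $n_e\le N$. The score equation now yields
$$\big\|\sqrt{n_e}\,(\tilde\beta-\beta)-\Omega^{-1}U/\sqrt{n_e}\big\|=o_P(1).$$

The martingale $v^T\Omega^{-1}U/(n_ev^T\Omega^{-1}v)^{1/2}$ has predictable variation tending to one. Its jumps are $O(Mn_e^{-1/2})$. Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1) completes the proof. $\square$

In the Gaussian example with $\alpha>0$, take the kernels of Theorem 2(b) with $\eta_0<e_d(\alpha)$. Then $\zeta$ is exponentially small in $r$, and $M^2=O(r)$ in standardized coordinates. Theorem 5 therefore applies if $y(t)$ is bounded away from zero and $r^3/n_e\to0$. It gives normal inference for every linear combination of the coefficients, with efficiency at least $e_d(\alpha)-\eta_0$ and the usual standard errors.

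## 3 Cox Model Refinements

### 3.1 Delayed Entry and Time Dependence

Independent delayed entry and time-dependent covariates change only $y(t)$ and $G_t$, so Theorems 1 and 5 apply as stated. A time-dependent coefficient with a known basis replaces $X$ by $A(t)X$, for a deterministic matrix $A(t)$. The information becomes $A(t)\mathcal JA(t)^T$. The Loewner lower bounds of Theorems 2 and 4, applied to $X$ with the coefficient in force at time $t$, thus carry over to the expanded model.

### 3.2 Expensive Covariates

Suppose that $X_i$ is measured only after sampling, and that the design may use only inexpensive variables $V_1,\dots,V_n$. Take $G$ to be the law of the pair $(V_i,X_i)$.

Theorem 1 then holds with kernels that depend only on the $V$'s. In part (a), the selection probabilities depend only on the $V$'s, so the induced density does too. In part (b), the generated design uses nothing else. This reduces the choice among all such generalizations of counter-matching to the same population problem.

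**Corollary 1.** *Let $\beta=0$ and $X=\rho V+(1-\rho^2)^{1/2}V'$, where $V$ and $V'$ are independent standard normal vectors in $\mathbb R^r$. Let $r\to\infty$ with $r^{-1}\log n\to\alpha\in(0,\infty)$. Among designs that use only the $V$'s, the optimal efficiency, in the sense of Theorem 2, is*
$$\rho^2e_d(\alpha)+(1-\rho^2)\frac{d}{d+1},$$
*with $e_d(\alpha)$ given by (11).*

*Proof of Corollary 1.* The weights in (3) depend only on the $V$'s. The loss per coordinate is therefore
$$\rho^2r^{-1}E\Big\|\sum_aw_aV_a\Big\|^2+(1-\rho^2)E\sum_aw_a^2 .$$
By (8) and $\sum_aw_a^2\ge1/s$, this is at least $\rho^2D_d(\alpha)+(1-\rho^2)/s-o(1)$.

Conversely, build the kernel of Theorem 2(b) on the $V$'s, from equal weights and an equicorrelated normal law with $\lambda$ slightly above $\lambda_\alpha$. Inequality (10) applies to $X$ with $D=\rho^2\lambda/s+(1-\rho^2)/s$, and Theorem 1(b) completes the proof. $\square$

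## 4 Numerical Results

Table 1 evaluates the limits for Gaussian covariates. The value $\alpha=0.144$ equals $(\log n)/r$ for 484,918 subjects and 91 coefficients, the dimensions of the time-fixed model of Keret and Gorfine (2020). It serves only to indicate scale. Their covariates are not Gaussian, and the entries are limits rather than simulation results.

**Table 1.** Limiting efficiency with $d$ controls per failure.

| $\alpha$ | Design | $d=1$ | $d=2$ | $d=4$ |
|---|---|---|---|---|
| any | Random controls, $\beta=0$ | 0.500 | 0.667 | 0.800 |
| 0.05 | Sequential, equal weights | 0.654 | 0.797 | 0.898 |
| 0.05 | Optimal | 0.654 | 0.819 | 0.925 |
| 0.144 | Sequential, equal weights | 0.750 | 0.864 | 0.939 |
| 0.144 | Optimal | 0.750 | 0.896 | 0.971 |
| 0.5 | Sequential, equal weights | 0.898 | 0.951 | 0.981 |
| 0.5 | Optimal | 0.898 | 0.979 | 0.998 |

At $\alpha=0.144$, one optimally chosen control matches three random ones. Four optimally chosen controls match more than thirty.

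## 5 Discussion and Future Research

The rule $d/(d+1)$ describes random controls. Under A.1–A.3 it also bounds every design when $\alpha=0$, as happens under the null when the number of covariates is much larger than $\log n$. When $\alpha>0$ the optimum is given by (6), and for Gaussian covariates the loss decays exponentially in the number of controls.

Several questions are not settled here.

- For $d\ge2$, we do not know whether a design of cost linear in $n$ can attain $e_d(\alpha)$.
- Theorem 2 gives no rate of convergence, and the finite-sample gap may be appreciable.
- Theorem 5 covers designs generated by deterministic kernels. For the sequential and two-step designs we have proved only the information bounds.
- Theorem 1 allows any dependence between covariates, but the population problem remains to be solved for models such as linkage disequilibrium.

## References

Agassi, T., Keret, N. and Gorfine, M. (2024). Mastering rare event analysis: optimal subsample size in logistic and Cox regressions. arXiv:2406.13836.

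Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Bai, Y., Wu, X. and Özgür, A. (2023). Information constrained optimal transport: from Talagrand, to Marton, to Cover. *IEEE Trans. Inform. Theory* 69, 2059–2073.

Barnes, L., Cameron, S., Chow, T., et al. (2024). Efficient unbiased sparsification. arXiv:2402.14925.

Borgan, Ø., Goldstein, L. and Langholz, B. (1995). Methods for the analysis of sampled cohort data in the Cox proportional hazards model. *Ann. Statist.* 23, 1749–1778.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Chen, K. (2004). Statistical estimation in the proportional hazards model with risk set sampling. *Ann. Statist.* 32, 1513–1532.

Choi, K. and Kang, S. (2023). Efficient case-cohort design using balanced sampling. arXiv:2311.05914.

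Cox, D. R. (1972). Regression models and life-tables. *J. R. Statist. Soc. B* 34, 187–220.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59, 7071–7096.

Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

Goldstein, L. and Langholz, B. (1992). Asymptotic theory for nested case-control sampling in the Cox regression model. *Ann. Statist.* 20, 1903–1928.

Keret, N. and Gorfine, M. (2020). Optimal Cox regression subsampling procedure with rare events. arXiv:2012.02122.

Korman, J. and McCann, R. J. (2015). Optimal transportation with capacity constraints. *Trans. Amer. Math. Soc.* 367, 1501–1521.

Langholz, B. and Borgan, Ø. (1995). Counter-matching: a stratified nested case-control sampling method. *Biometrika* 82, 69–79.

Ruciński, A. (1992). Matching and covering the vertices of a random graph by copies of a given graph. *Discrete Math.* 105, 185–197.

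Samuelsen, S. O. (1997). A pseudolikelihood approach to analysis of nested case-control studies. *Biometrika* 84, 379–394.

Su, M. and Wang, R. (2025). Moment-assisted subsampling method for Cox proportional hazards model with large-scale data. arXiv:2501.06924.

Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* 60, 3265–3278.

Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Ann. Statist.* 50, 3439–3465.

Wang, Z. and Li, M. (2026). Protected unbiased sparsification: a sharp Loewner curve. arXiv:2611.15247.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 163–179.

Zhang, H., Zuo, L., Wang, H. and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. *J. Comput. Graph. Statist.* 33, 276–288.
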